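# Mixed Bias Terms and the Cost of Timescale Separation in Averaged Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A run of two-timescale stochastic approximation with decreasing steps visits a whole path of step-size pairs. Its bias can therefore be extrapolated away by averaging the iterates with signed weights. This paper determines the cost of doing so when the fast step is $k^{-\alpha}$, $\alpha<1/2$. If the step-size ratio decays like $(\log k)^{-r}$, no deterministic weights attain mean-square error $O(1/n)$ for all smooth models. The optimal error is $n^{-1}\exp\{(\mathsf K+o(1))\log n/(r\log\log n)\}$, with an explicit constant $\mathsf K$. If the slow step is $k^{-\beta}$, the rate $1/n$ is attainable, and we find the least possible variance inflation. It grows exponentially in $1/(\beta-\alpha)$. Thus weak separation of the timescales costs more than moderate separation. The upper bounds allow Markov noise, and the lower bounds need only independent additive noise.

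## 1 Introduction

Stochastic approximation (SA) locates a zero of an averaged update field from noisy evaluations. With steps $k^{-\alpha}$ and $1/2<\alpha<1$, the uniform average of $n$ iterates has mean-square error of order $1/n$. Larger steps, with $\alpha<1/2$, forget the initial condition faster, but generally leave a bias of order $n^{-\alpha}$.

Two-timescale SA has a fast step $\eta$, a slow step $\varepsilon$, and a ratio $\rho=\varepsilon/\eta$. For constant steps, Madhusudanarao and Singh [1] found that nonlinearity puts a *mixed term* $\varepsilon^2/\eta=\eta\rho^2$ into the bias. It begins an infinite sequence of terms $\eta\rho^j$. They cancel finitely many terms by combining runs placed along a path of step sizes. With separate runs, one can avoid this difficulty by holding the ratio fixed. A single run with $\rho_k\to0$ has no such option. We ask whether its bias can be extrapolated away along the path it follows, and at what cost in variance.

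Cancelling a bias term $k^{-\gamma}$, $\gamma<1/2$, within one run multiplies the variance by $(1/\gamma-1)^2$. A term needs cancelling when it exceeds the sampling error $n^{-1/2}$. The number of such terms $\eta_n^i\rho_n^j$ is of order $\log n/\log(1/\rho_n)$. It increases as the separation becomes weaker, and it is unbounded when the separation is logarithmic.

We show that this count gives the exact cost. For example, with $\eta_k=k^{-1/3}$ and $\varepsilon_k=\eta_k/(1+\log k)$, the best mean-square error that a weighted average can guarantee is
$$
n^{-1}\,2^{(1/3+o(1))\log n/\log\log n}.
$$
Affine recursions have no mixed terms and retain the rate $1/n$ under the same schedule. For power-law separation, we obtain the optimal variance constant and a central limit theorem for every slow exponent in $(\alpha,1)$.

**Related work.** Efficiency of uniform averaging [2] was extended to nonlinear two-timescale SA by Mokkadem and Pelletier [3], for $1/2<\alpha<\beta<1$. Markov inputs are treated in [4], and Gaussian approximation rates for linear recursions in [5]. Lauand and Meyn [6] show that bias can dominate uniform averaging when $\alpha<1/2$ on one timescale, and they ask about two timescales. Constant-step two-timescale bias is studied in [1, 7, 8]. Sarkar and Aggarwal [9] remove a nonlinear bias in a local normal form by adding a tracker to the recursion. Here the recursion is left unchanged.

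Cancelling known bias powers with signed weights goes back to Richardson extrapolation and the generalized jackknife [10]; see [11] for minimax weighting of biased simulation outputs. Our proofs use the Müntz distance formula [12] and Poisson correctors [13], which [6] applies iteratively to linear recursions. The rescaling that keeps our corrector equations regular at $\rho=0$ extends the covariance rescaling of [1].

**Notation.** Norms of vectors are Euclidean, and norms of functions on $(0,1)$ are $L^2$ norms. The symbols $O_{L^2}$ and $o_{L^2}$ refer to root-mean-square size. Constants $C$ may depend on the model and the schedule, but not on $k$ or $n$.

## 2 Model and Assumptions

### 2.1 Recursion and Weighted Averages

Let $z=(x,\theta)$, $G=(H,F)$, and $D_\rho=\operatorname{diag}(I,\rho I)$. From a deterministic $z_1$, consider
$$
z_{k+1}=z_k+\eta_kD_{\rho_k}G(Y_k,z_k),\qquad \eta_k=k^{-\alpha},\quad \varepsilon_k=\eta_k\rho_k,\quad 0<\alpha<\tfrac12 .
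$$
We study two schedules:
$$
\text{(L)}\quad \rho_k=(1+\log k)^{-r},\ \ r>0;\qquad\qquad
\text{(P)}\quad \varepsilon_k=k^{-\beta},\ \ \alpha<\beta<1 .
$$
Constant factors in the steps can be absorbed into $H$ and $F$.

An *averaging rule* is a deterministic real array $(w_{n,k})_{2\le k\le n}$ with $\sum_kw_{n,k}=1$. It may depend on the schedule. Its estimate of the equilibrium $z^\star$ and its risk are
$$
\widehat z_n=\sum_{k=2}^nw_{n,k}z_k,\qquad \mathcal R_n=\mathbb E\|\widehat z_n-z^\star\|^2 .
$$

### 2.2 Standing Assumptions

**Assumption 1 (Markov input).** $(Y_k)$ is an exogenous finite-state Markov chain with kernel $P$, mixing geometrically to its invariant law $\mu$.

**Assumption 2 (Regularity).** Each $G(y,\cdot)$ is globally Lipschitz and is $C^\infty$ near a zero $z^\star$ of $\bar G=\sum_y\mu(y)G(y,\cdot)$.

Let $J=D\bar G(z^\star)$, $A=J_{xx}$, $\Lambda=-A^{-1}J_{x\theta}$, and $S=J_{\theta\theta}+J_{\theta x}\Lambda$.

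**Assumption 3 (Local stability).** $A$ and $S$ are Hurwitz.

**Assumption 4 (Localization).** There is $\kappa>0$ such that $\|z_k-z^\star\|_{L^p}=O(k^{-\kappa})$ for every finite $p$.

A *model* is a recursion, in any finite dimension, that satisfies these four assumptions. The last one follows from standard monotonicity conditions [14].

**Proposition 1 (Sufficient condition for localization).** *Let Assumptions 1 and 2 hold. Suppose there are a Lipschitz map $\lambda$ with $\lambda(\theta^\star)=x^\star$, inner products on the two blocks, and $c>0$ such that, everywhere,*
$$
\langle x-\lambda(\theta),\bar H(x,\theta)\rangle\le-c\|x-\lambda(\theta)\|^2,\qquad
\langle\theta-\theta^\star,\bar F(\lambda(\theta),\theta)\rangle\le-c\|\theta-\theta^\star\|^2 .
$$
*Then Assumption 4 holds with $\kappa=\alpha/2$ under either schedule.*

Appendix E gives the proof. The condition covers the block contractions of [1, Proposition 4] and every affine recursion satisfying Assumption 3.

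Put $\mathcal U=\sum_{j\ge0}P^jG(\cdot,z^\star)$ and $\zeta_{k+1}=\mathcal U(Y_{k+1})-P\mathcal U(Y_k)$. The stationary covariance $Q$ of $\zeta_{k+1}$ is the long-run noise covariance. The benchmark for averaging is the Polyak–Ruppert covariance $V=J^{-1}QJ^{-\top}$.

## 3 Bias Along a Single Run

We first identify the bias terms that a rule may need to cancel. We then recall the cost of cancelling a prescribed finite set of terms.

Let $\mathcal A$ consist of the functions $f(\eta,\rho;y,z)$ that are polynomials in $(\eta,z)$, with coefficients depending on $y$ and analytic near $\rho=0$. Let $\mathcal A_0$ consist of those that vanish at $(\eta,z)=(0,z^\star)$. For large $k$, write
$$
f_k=f(\eta_k,\rho_k;Y_k,z_k),\qquad f_k^+=f(\eta_k,\rho_k;Y_{k+1},z_{k+1}).
$$

**Lemma 1 (Bias decomposition).** *For every model and $f\in\mathcal A_0$, there are $\Psi\in\mathcal A_0$, finitely many functions $b^{(i)}$ analytic near zero, and martingale differences $\Delta_{k+1}$ bounded in $L^2$, such that*
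$$
f_k=\sum_{i\ge1}\eta_k^i\,b^{(i)}(\rho_k)+\frac{\Psi_k-\Psi_k^+}{\varepsilon_k}+\Delta_{k+1}+O_{L^2}(1/k).\tag{1}
$$
*For $f=z-z^\star$, one has $\Delta_{k+1}=-J^{-1}\zeta_{k+1}+o_{L^2}(1)$. If also $G$ is affine in $z$, then $b^{(i)}$ is a polynomial of degree at most $i$.*

The proof is in Appendix A.

For distinct $\gamma_1,\dots,\gamma_q\in(0,1/2)$, the Müntz formula [12, Section 4.2] gives
$$
\operatorname{dist}_{L^2(0,1)}\Bigl(1,\ \operatorname{span}\{t^{-\gamma_i}\log^lt:\ i\le q,\ 0\le l<M_i\}\Bigr)=\prod_{i}\Bigl(\frac{\gamma_i}{1-\gamma_i}\Bigr)^{M_i}.\tag{2}
$$
The case $M_i>1$ follows from the simple case by merging exponents, because their divided differences converge in $L^2$. The reciprocal of (2) is the least norm of a function that integrates to one and annihilates the span.

## 4 Logarithmic Separation

Under (L), the terms $\eta_k^i\rho_k^j$ with a given $i$ all have the same polynomial order. A growing number of them must therefore be cancelled. Define
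$$
m_n=\frac{\log n}{\log(1/\rho_n)}\sim\frac{\log n}{r\log\log n},\qquad
\mathsf K=\sum_{i\ge1:\ i\alpha<1/2}(1-2i\alpha)\log\Bigl(\frac1{i\alpha}-1\Bigr)>0 .
$$

**Theorem 1 (Loss of the root-$n$ rate).** *Consider schedule (L).*

*(a) There is an averaging rule such that, for every model,*
$$
\limsup_{n\to\infty}\frac{\log(n\mathcal R_n)}{m_n}\le\mathsf K .
$$

*(b) There is a one-parameter family of models with independent additive noise such that every averaging rule satisfies, for some member of the family,*
$$
\limsup_{n\to\infty}\frac{\log(n\mathcal R_n)}{m_n}\ge\mathsf K .
$$

*Proof idea.* The rule in (a) is the intercept of a least-squares regression of $z_k$ on the terms $\eta_k^i\rho_k^j$ with $j$ below about $(1/2-i\alpha)m_n$. For (b), we construct biases close to $\eta_k^i/(1+c\rho_k)$. A rule that suppresses them on an interval of values of $c$ must nearly cancel their Taylor coefficients in $c$. In both parts, powers of $\rho_k$ can be exchanged for powers of $\log(n/k)$, after which (2) applies. Appendix C gives the complete proof. ∎

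## 5 Power-Law Separation

Under (P), finitely many terms exceed the sampling error. Besides powers of $\rho_k$, they contain powers of $1/(k\varepsilon_k)$, because the slow variable lags behind its changing bias. Define
$$
\delta=\min\{\beta-\alpha,\,1-\beta\},\qquad
\mathcal G=\{i\alpha+j\delta:\ i\ge1,\ j\ge0\}\cap(0,\tfrac12),\qquad
\Pi(\alpha,\beta)=\prod_{\gamma\in\mathcal G}\Bigl(\frac1\gamma-1\Bigr)^2 .
$$
Coinciding exponents are counted once.

**Theorem 2 (Exact variance inflation).** *Consider schedule (P).*

*(a) For every $c>\Pi(\alpha,\beta)$, there are an averaging rule and $c'\le c$ such that, for every model, $\sqrt n(\widehat z_n-z^\star)$ converges to $\mathcal N(0,c'V)$ in law and in second moments.*

*(b) There is one model, with independent additive noise and $V_{11}=1$, in which every averaging rule with $\mathcal R_n=O(1/n)$ satisfies*
$$
\liminf_{n\to\infty}n\operatorname{Var}(\widehat z_{n,1})\ge\Pi(\alpha,\beta).
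$$

Appendix D gives the proof. The formula has three immediate consequences.

1. The cost is unchanged by the reflection $\beta\mapsto1+\alpha-\beta$.
2. For fixed $\alpha$, it is minimal exactly when $1/2\le\beta\le1/2+\alpha$ or $\delta/\alpha$ is an integer. These are the cases in which $\mathcal G$ contains only multiples of $\alpha$.
3. As $\delta\downarrow0$, $\log\Pi$ is of order $1/\delta$. For $\alpha\ge1/4$, a Riemann sum gives $\delta\log\Pi\to2\int_\alpha^{1/2}\log(1/\gamma-1)\,d\gamma$.

For instance, take $\alpha=1/4$ and follow the path $\varepsilon=\eta^{6/5}$ used in [1]. Then $\mathcal G=\{0.25,0.30,0.35,0.40,0.45\}$ and $\Pi=(143/6)^2\approx568$. The smaller slow step $\varepsilon_k=k^{-1/2}$ gives $\Pi=9$.

## 6 Application: Affine Recursions

Affine recursions, including temporal-difference learning with gradient correction, can have a Markov bias. Lemma 1 shows that this bias has no terms $\eta^i\rho^j$ with $j>i$. The loss in Theorem 1 then disappears.

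**Proposition 2 (Root-$n$ rate for affine updates).** *Under (L), there is an averaging rule with $\mathcal R_n=O(1/n)$ for every affine model.*

The proof is in Appendix C.4.

## 7 Conclusion

Mixed bias terms determine the cost of extrapolating within one weakly separated run. This cost is finite under power-law separation, diverges as the two exponents approach each other, and changes the convergence rate under logarithmic separation. The lower bounds concern deterministic weights applied to one trajectory. They do not cover data-dependent weights, coupled runs, or changes to the recursion.

## Appendix A. Proof of Lemma 1

Throughout the appendices, $z^\star=0$, and $\mathcal F_k$ is generated by $Y_1,\dots,Y_k$. Thus $z_{k+1}$ is $\mathcal F_k$-measurable.

Every element of $\mathcal A$ is a finite sum of terms $\eta^ig$, where $g$ does not depend on $\eta$ and is homogeneous of some degree $s$ in $z$. We may take each $g$ to be either *centered* ($\mu g=0$) or *averaged* (independent of $y$). Give the term rank $6i+2s+3$ in the first case and $6i+2s$ in the second. We rewrite each term using terms of higher rank.

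**Step 1: Centered terms.** Put $\psi=\sum_{j\ge0}P^jg$, so that $\psi-P\psi=g$. Then
$$
g_k=(\psi_k-\psi_k^+)+\bigl(\psi_k^+-\mathbb E[\psi_k^+\mid\mathcal F_k]\bigr)+\bigl\{P\psi(Y_k,z_{k+1})-P\psi(Y_k,z_k)\bigr\}.
$$
The first part contributes $\eta^{i+1}\rho\psi\in\mathcal A_0$ to $\Psi$, and the second contributes to $\Delta$. Expand the braces in the increment $\eta D_\rho G$. The term of order $q\ge1$ has a factor $\eta^q$ and degree at least $s-q$. The rank increases by at least $4q-3\ge1$.

**Step 2: Averaged terms with $s\ge1$.** Use the coordinates $u=x-\Lambda\theta$ and $v=\theta$. We solve $D\psi\cdot D_\rho Jz=-g$ in the form
$$
\psi=\psi_1(u,v)+\rho^{-1}\psi_2(v),\qquad\psi_1(0,v)=0,
$$
with $\psi_1,\psi_2$ homogeneous of degree $s$. The left side is
$$
D_u\psi_1\cdot Au+\bigl[D\psi_2+\rho(D_v\psi_1-D_u\psi_1\Lambda)\bigr](J_{\theta x}u+Sv).
$$
This is a linear map of $(\psi_1,\psi_2)$ between spaces of equal dimension, and it is affine in $\rho$.

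Suppose it vanishes at $\rho=0$. Setting $u=0$ shows that $\psi_2$ is constant along $e^{tS}v$, so $\psi_2=0$. Then $\psi_1$ is constant along $(e^{tA}u,v)$, so $\psi_1=0$. The map is therefore invertible near $\rho=0$, and $\psi_1,\psi_2$ are analytic there. Now write
$$
g_k=\eta_k^{-1}(\psi_k-\psi_k^+)+\bigl\{\eta_k^{-1}(\psi_k^+-\psi_k)+g_k\bigr\}.
$$
The first part contributes $\eta^i\rho\psi\in\mathcal A_0$ to $\Psi$. The braces equal
$$
D\psi\cdot D_\rho(G-\bar G)+D\psi\cdot D_\rho(\bar G-Jz)+\sum_{q\ge2}\frac{\eta^{q-1}}{q!}D^q\psi\,[(D_\rho G)^{\otimes q}].
$$
There is no pole at $\rho=0$, because $\psi_2$ depends only on the slow variable. The first term is centered and has degree at least $s-1$. The second has degree at least $s+1$. The remaining terms gain rank at least $6(q-1)-2q\ge2$. In each case the rank increases.

**Step 3: Termination.** In both pairs of braces, replace $G$ by its Taylor polynomial of degree $N$. The difference is globally $O(\|z\|^{N+1})$. By Assumption 4, the resulting error is $O_{L^2}(1/k)$ for large $N$.

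Each rewriting now produces finitely many terms. A term with $i\alpha+s\kappa\ge1$ is $O_{L^2}(1/k)$, so the procedure stops. The terms left over are averaged and have degree zero. Neither $f\in\mathcal A_0$ nor Steps 1 and 2 supply such a term with $i=0$. This proves (1).

For $f=z$, Step 2 uses $\psi=-J^{-1}D_\rho^{-1}z$ and produces $-J^{-1}(G-Jz)$. The only centered term with $i=s=0$ is then $-J^{-1}G(y,0)$, since all later terms have rank above $3$. It contributes $-J^{-1}\zeta_{k+1}$ to $\Delta_{k+1}$, and all other contributions tend to zero in $L^2$.

If $G$ is affine, all degrees stay at most one. Step 2 then introduces no factor $\rho$, while Step 1 introduces one factor $\eta$ and at most one factor $\rho$. This proves the last assertion. ∎

## Appendix B. Test Recursions

We use the following comparison repeatedly. Suppose $\nu_k\in(0,1]$, $k\nu_k\to\infty$, $f_k>0$, and $f_{k+1}/f_k=1+O(1/k)$. If $|y_{k+1}|\le(1-\nu_k)|y_k|+\nu_kf_k$ for $k\ge k_0$, with $k_0$ sufficiently large, induction gives
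$$
|y_k|\le2f_k+|y_{k_0}|\prod_{k_0\le j<k}(1-\nu_j).\tag{3}
$$
For fixed $k_0$, the right side is $O(f_k)$.

Our examples extend the filter construction of [1]. For steps $(\nu_k)$ and an input $I$, let $\mathsf F_\nu I$ be the solution of $O_{k+1}=(1-\nu_k)O_k+\nu_kI_k$, $O_1=0$. Let $X=X^{[1]},X^{[2]},\dots$ be the filters $\mathsf F_\eta$ of independent sequences of i.i.d. symmetric signs.

A *cascade* starts with finitely many of these coordinates. It then adds finitely many coordinates $\mathsf F_\eta R$ or $\mathsf F_{c\varepsilon}R$, with $c\in[1/2,1]$, where $R$ is a polynomial in earlier coordinates with no constant term.

Every cascade is a model with independent additive noise:

- Its coordinates are bounded, so a smooth cutoff makes $G$ Lipschitz without changing the trajectory.
- In the order of construction, $J$ is triangular with negative diagonal. Since $A$ and $S^{-1}$ are principal submatrices of $J$ and $J^{-1}$, Assumption 3 holds.
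- Khintchine's inequality and (3) give $\|X_k\|_{L^p}=O(\sqrt{\eta_k})$. Minkowski's inequality and (3) pass this bound to all later coordinates.

The first coordinate is $X$, and $V_{11}=1$.

For any averaging rule, linearity defines deterministic numbers $\widetilde w_k$, with $\widetilde w_n=0$, by
$$
\sum_{k=2}^nw_{n,k}(\mathsf F_\eta I)_k=\sum_{k=1}^n\widetilde w_kI_k .
$$
Since $\eta_1=1$, taking $I\equiv1$ gives $\sum_k\widetilde w_k=1$. Put $W_n(t)=n\widetilde w_{\lceil nt\rceil}$. If the cascade contains $\mathsf F_\eta R$, then
$$
\int_0^1W_n=1,\qquad
\|W_n\|^2=n\operatorname{Var}(\widehat z_{n,1})\le n\mathcal R_n,\qquad
\Bigl|\sum_k\widetilde w_k\,\mathbb ER_k\Bigr|\le\mathcal R_n^{1/2}.\tag{4}
$$
These relations require no regularity of the weights.

## Appendix C. Proofs for Logarithmic Separation

### C.1 Exchanging Powers of the Ratio for Powers of a Logarithm

Write $m=m_n$, $L=1+\log n$, $h=m/L\to0$, and $\tau=n^{-\sqrt h}$. Then $\rho_n^m=1/n$, while $C^m$, $h^{-m}$, and $1/\tau$ are all $n^{o(1)}$.

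Call a sequence *negligible* if its $m$th root tends to zero. For fixed $\vartheta>0$, the sequences $n^{-\vartheta}$, $h^{\vartheta m}$, and $\tau^\vartheta$ are negligible. Multiplication by $C^m$ preserves this property.

Unless stated otherwise, $i$ ranges over the positive integers with $i\alpha<1/2$. Set $\sigma=\log(1/t)/L$ and $\phi(\sigma)=(1-\sigma)^{-r}-1$. At $t=k/n$, we have $\rho_k/\rho_n=1+\phi(\sigma)$. Define
$$
e_{il}(t)=t^{-i\alpha}(\sigma/h)^l,\qquad f_{ij}(t)=t^{-i\alpha}(\phi(\sigma)/h)^j .
$$
These functions are nonnegative and decreasing in $t$. Given $k_*\le\lceil\tau n\rceil$, let $[g]$ equal $g(k/n)$ on $((k-1)/n,k/n]$ for $k\ge k_*$, and zero elsewhere.

We use Bernstein's growth inequality: a polynomial of degree at most $d$ that is bounded by one on a fixed interval is bounded by $C^d$ on any fixed disc.

**Lemma 2.** *The following hold uniformly for indices $j,l,M\le m$.*

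*(a) $\|e_{il}\|\le C^m$, and $\|[e_{il}]-e_{il}\|$ and $\|[1]-1\|$ are negligible.*

*(b) Every coefficient of $g=c_0+\sum c_{il}e_{il}$ has modulus at most $C^m\|g\|$.*

*(c) Fix $\vartheta>0$. There are mutually inverse triangular matrices $(d_{jl})$ and $(d'_{jl})$, with entries bounded by $C^m$, such that for $j\le M$ and $\sigma\le1-\vartheta$,*
$$
\Bigl|f_{ij}-\sum_{l=j}^{M-1}d_{jl}e_{il}\Bigr|+\Bigl|e_{ij}-\sum_{l=j}^{M-1}d'_{jl}f_{il}\Bigr|\le C^mh^{M-j}e_{iM}.
$$

*Proof.* (a) Direct integration gives
$$
\|e_{il}\|^2=\frac{(2l)!}{m^{2l}(1-2i\alpha)^{2l+1}}\le C^m .
$$
The same bound holds for $t^{-c}e_{il}$ with small $c>0$. Hence the norm of $e_{il}$ on $(0,2\tau)$ is at most $\tau^cC^m$, and $0\le[e_{il}]\le e_{il}$. On $[\tau,1]$, we have $|e_{il}'|\le n^{o(1)}$, so discretization costs $n^{-1+o(1)}$. Also $\|[1]-1\|^2\le\tau$.

(b) For $\lambda\in[0,1]$, the quantity
$$
\int_0^1g(t)t^\lambda\,dt=\frac{c_0}{\lambda+1}+\sum_{i,l}\frac{c_{il}\,l!\,m^{-l}}{(\lambda+1-i\alpha)^{l+1}}
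$$
is bounded by $\|g\|$. Clearing denominators gives a polynomial of degree $O(m)$. Bernstein's inequality then bounds the rational function by $C^m\|g\|$ on circles of radius $\alpha/2$ around its poles. Apply Cauchy's formula and $m^l/l!\le e^m$.

(c) By Cauchy's estimates, the Taylor coefficients of $\phi^j$ through order $m$ are bounded by $C^m$. The remainder after order $M-1$ is at most $C^m\sigma^M$ on a fixed neighborhood of zero. The same bound holds on the rest of $[0,1-\vartheta]$, where $\sigma$ is bounded below and every term is at most $C^m$.

Multiply by $t^{-i\alpha}h^{-j}$, and let $d_{jl}$ be $h^{l-j}$ times the $l$th coefficient. For $d'$, repeat the argument with $\phi^{-1}$ and use $\phi(\sigma)\le C\sigma$. The matrices are inverse because they represent composition with inverse power series. ∎

### C.2 Proof of Theorem 1(a)

**Step 1: The weights.** Take $k_*=\lceil\tau n\rceil$ and $N_i=\lceil(1/2-i\alpha+\sqrt h)m\rceil$. Choose coefficients minimizing the norm of
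$$
g=\Bigl[1-\sum_i\sum_{j<N_i}c_{ij}f_{ij}\Bigr].
$$
We show below that $g\ne0$ for large $n$. Put $W=g/\|g\|^2$ and $w_k=W(k/n)/n$. By the normal equations, these weights sum to one and annihilate $\eta_k^i\rho_k^j$ for $j<N_i$.

Fix a small $\vartheta>0$ and let $M_i=N_i+\lceil\vartheta m\rceil$. Define
$$
g^*=1-\sum_{i,j}c_{ij}\sum_{l=j}^{M_i-1}d_{jl}e_{il},\qquad \bar c=\max\{1,\max|c_{ij}|\}.
$$
Parts (a) and (c) of Lemma 2 show that $\|g-g^*\|/\bar c$ is negligible. The coefficients of $g^*$ with $l<N_i$ determine the $c_{ij}$ through $d'$. Part (b) therefore gives $\bar c\le C^m\|g^*\|$.

It follows that $\|g\|=(1+o(1))\|g^*\|$, and (2) yields
$$
\|W\|=\|g\|^{-1}\le(1+o(1))\prod_i\Bigl(\frac1{i\alpha}-1\Bigr)^{M_i}.
$$
Letting $\vartheta\downarrow0$ gives
$$
\limsup_n m^{-1}\log\|W\|^2\le\mathsf K .\tag{5}
$$
Since $\|g\|\le1$, we also have $\bar c\le C^m$. Each $f_{ij}$ is monotone and at most $n^{o(1)}$ on $[\tau,1]$. Thus
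$$
\max_k|w_k|+\sum_k|w_{k+1}-w_k|\le n^{-1+o(1)}.\tag{6}
$$

**Step 2: The risk.** Apply the weights to (1) with $f=z$. The martingale part is $O_{L^2}(n^{-1/2}\|W\|)$, and the remainder is $O_{L^2}(n^{-1+o(1)})$.

The sequence $\Psi_k$ is bounded in $L^2$, and $\Psi_k^+=\Psi_{k+1}+O_{L^2}(1/k)$. Summation by parts and (6) bound its contribution by $\varepsilon_n^{-1}n^{-1+o(1)}=o(n^{-1/2})$.

For $i\alpha<1/2$, the first $N_i$ Taylor terms of $b^{(i)}$ cancel. Since $\rho_k\le2\rho_n$ for $k\ge k_*$ and large $n$, the remaining bias is at most
$$
C^m\rho_n^{N_i}n^{-i\alpha}\|W\|\le C^m\tau\,n^{-1/2}\|W\|=o(n^{-1/2}\|W\|).
$$
For $i\alpha\ge1/2$, Cauchy–Schwarz gives the bound $Cn^{-1/2}\sqrt L\,\|W\|$. Altogether, $n\mathcal R_n\le CL\|W\|^2$. Since $\log L=o(m)$, (5) proves the claim. ∎

### C.3 Proof of Theorem 1(b)

For $c\in[1/2,1]$, take the cascade containing $U=\mathsf F_{c\varepsilon}X$ and the coordinates $\mathsf F_\eta R^{(i)}$, where
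$$
R^{(i)}=X(X-U)\prod_{q=2}^i\bigl(X^{[q]}\bigr)^2 .
$$
Suppose some rule has upper limit less than $\mathsf K$ for every $c$. Each $\mathcal R_n$ is continuous in $c$. By Baire's theorem, there are an interval $I$ and an index $n_0$ such that $n\mathcal R_n\le e^{\mathsf Km}$ for all $c\in I$ and $n\ge n_0$. In particular, (4) gives $\|W_n\|=n^{o(1)}$. Fix a small $\vartheta>0$.

**Step 1: The bias for complex $c$.** The moments $a_k=\mathbb EX_k^2$ and $q_k=\mathbb E[X_kU_k]$ satisfy
$$
a_{k+1}=(1-\eta_k)^2a_k+\eta_k^2,\qquad
q_{k+1}=(1-\eta_k)\{(1-c\varepsilon_k)q_k+c\varepsilon_ka_k\}.
$$
Since $1/k\le\eta_k^2$, the sequence $\eta_k/2$ solves the first recursion up to $O(\eta_k^3)$. By (3), $a_k=\eta_k/2+O(\eta_k^2)$.

The second recursion defines a polynomial in $c$. Let $k_0=\lceil n^{\vartheta/2}\rceil$ and $T=1/(2\rho_{k_0})$, so that $T\asymp1/\rho_n$. For complex $|c|\le T$ and $k\ge k_0$, the multiplier of $q_k$ has modulus at most $1-\eta_k/2$. Moreover,
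$$
\bar q_k=\frac{\eta_k}2\,\frac{c\rho_k}{1+c\rho_k}
$$
solves the recursion up to a uniform $O(\eta_k^3)$.

Before time $k_0$, we use $1+|q_{k+1}|\le(1+T\eta_k)(1+|q_k|)$, which gives $|q_{k_0}|\le\exp(CTk_0^{1-\alpha})$. For $k\ge n^\vartheta$, the product in (3) is at most $\exp(-k^{1-\alpha}/C)$ and absorbs this growth. Hence $q_k=\bar q_k+O(\eta_k^2)$.

The polynomial $g_k(c)=a_k^{i-1}(a_k-q_k)$ equals $\mathbb ER_k^{(i)}$ on $I$. We have shown that
$$
g_k(c)=2^{-i}\eta_k^i\Bigl\{\frac1{1+c\rho_k}+O(\eta_k)\Bigr\},\qquad|c|\le T,\quad k\ge n^\vartheta.\tag{7}
$$

**Step 2: Extracting the mixed terms.** Take $k_*=\lceil n^\vartheta\rceil$ and write
$$
\mathcal B(c)=\sum_{k\ge k_*}\widetilde w_kg_k(c)=\sum_j\mathcal B_jc^j .
$$
On $I$ we have $|g_k|\le2$. By (4), and Cauchy–Schwarz for the omitted indices, $|\mathcal B|\le n^{-1/2+\vartheta/2+o(1)}$ on $I$.

By (7), $|\mathcal B|\le n^{o(1)}$ on $|c|\le T$. The terms with $j>m$ therefore sum to at most $n^{o(1)}(C\rho_n)^m=n^{-1+o(1)}$ on $I$. Bernstein's inequality, applied to the remaining polynomial, gives
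$$
|\mathcal B_j|\le n^{-1/2+\vartheta},\qquad j\le m,
$$
for large $n$. Cauchy's formula in (7) also gives
$$
2^i\mathcal B_j=\sum_{k\ge k_*}\widetilde w_k\eta_k^i\bigl\{(-\rho_k)^j+O(\eta_kT^{-j})\bigr\}.
$$

Let $j<N_i:=\lfloor(1/2-i\alpha-2\vartheta)m\rfloor$, and multiply by $n^{i\alpha}\rho_n^{-j}\le n^{1/2-2\vartheta}$. Using $\eta_k\le n^{-\alpha\vartheta}$ and $\sum_k|\widetilde w_k|(k/n)^{-i\alpha}\le C\|W_n\|$, we obtain
$$
\Bigl|\sum_{k\ge k_*}\widetilde w_k(k/n)^{-i\alpha}(\rho_k/\rho_n)^j\Bigr|\le n^{-\alpha\vartheta+o(1)} .
$$
The binomial expansion of $f_{ij}$ costs a factor $(2/h)^m=n^{o(1)}$. Thus $\langle W_n,[f_{ij}]\rangle$ is negligible, uniformly for $j<N_i$.

**Step 3: The variance.** Set $M_i=\lfloor N_i-\vartheta m\rfloor$. Lemma 2(c) with $M=N_i$, followed by Lemma 2(a), shows that $\langle W_n,e_{il}\rangle$ is uniformly negligible for $l<M_i$.

Let $g=1-\sum c_{il}e_{il}$ be the residual of the orthogonal projection of $1$ onto these functions. Since $\|g\|\le1$, Lemma 2(b) gives $|c_{il}|\le C^m$. By (2),
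$$
1=\langle W_n,1\rangle\le\|W_n\|\prod_i\Bigl(\frac{i\alpha}{1-i\alpha}\Bigr)^{M_i}+o(1).
$$
Letting $\vartheta\downarrow0$ gives $\liminf_n m^{-1}\log\|W_n\|^2\ge\mathsf K$. Since $n\mathcal R_n\ge\|W_n\|^2$, this contradicts the choice of the rule. ∎

### C.4 Proof of Proposition 2

Take the least-squares intercept over $n/2\le k\le n$, with regressors $\eta_k^i\rho_k^j$ for $i\alpha<1/2$ and $j\le i$. An equivalent set of regressors is $t^{-i\alpha}(L\phi(\sigma)/r)^j$. These monotone functions converge uniformly on $[1/2,1]$ to $t^{-i\alpha}\log^j(1/t)$.

Together with $1$, the limits are linearly independent, so the normalized Gram matrices have bounded inverses. Hence $nw_k$ is bounded and has bounded variation. By Lemma 1, all bias terms with $i\alpha<1/2$ cancel exactly. The other bias terms are $O(n^{-1/2})$ on this window. The remaining parts of (1) are $O_{L^2}(n^{-1/2})$, as in Appendix C.2. ∎

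## Appendix D. Proof of Theorem 2

### D.1 The Upper Bound

Let $\mathcal W$ consist of the functions in $C_c^\infty(0,1)$ that annihilate $t^{-\gamma}$ for all $\gamma\in\mathcal G\cup\{1/2\}$. Integration by parts shows that $W\mapsto tW'$ preserves $\mathcal W$.

An $L^2$ function orthogonal to $\mathcal W$ is a combination of these finitely many powers, and its coefficient of $t^{-1/2}$ must vanish. The closure of $\mathcal W$ is therefore $\{t^{-\gamma}:\gamma\in\mathcal G\}^\perp$. By (2),
$$
\inf\Bigl\{\|W\|^2:\ W\in\mathcal W,\ \int W=1\Bigr\}=\Pi(\alpha,\beta).\tag{8}
$$

For $W\in\mathcal W$, $f\in\mathcal A_0$, and $l\ge0$, put
$$
\mathcal T_l(W,f)=\frac1n\sum_kW(k/n)\,k^{-l(1-\beta)}f_k .
$$
Insert (1), and expand each $b^{(i)}$ up to an error $O(1/k)$. The deterministic terms are multiples of $k^{-\gamma}$, where
$$
\gamma=i\alpha+j(\beta-\alpha)+l(1-\beta),\qquad i\ge1 .
$$
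Since $\alpha+\max\{\beta-\alpha,1-\beta\}\ge(1+\alpha)/2>1/2$, every such $\gamma\le1/2$ lies in $\mathcal G\cup\{1/2\}$. Each term therefore contributes $n^{-\gamma}\int Wt^{-\gamma}+O(1/n)=o(n^{-1/2})$.

For the part containing $\Psi$, set
$$
\Phi(s;y,z)=W(s/n)\,s^{\beta-l(1-\beta)}\,\Psi(s^{-\alpha},s^{\alpha-\beta};y,z).
$$
Summation by parts has no boundary terms and gives
$$
\frac1n\sum_k\{\Phi(k;Y_k,z_k)-\Phi(k-1;Y_k,z_k)\}
=\mathcal T_{l+1}(tW',\Psi)+\mathcal T_{l+1}(W,\widetilde\Psi)+O_{L^2}(n^{\beta-2}),
$$
where
$$
\widetilde\Psi=\{\beta-l(1-\beta)-\alpha\eta\partial_\eta-(\beta-\alpha)\rho\partial_\rho\}\Psi\in\mathcal A_0 .
$$
The martingale part is $O_{L^2}(n^{-1/2-l(1-\beta)})$. Also $\mathcal T_l=O_{L^2}(1/n)$ once $l(1-\beta)\ge1$. Downward induction gives $\mathcal T_l=o_{L^2}(n^{-1/2})$ for all $l\ge1$, and hence
$$
\mathcal T_0(W,z)=-J^{-1}\frac1n\sum_kW(k/n)\zeta_{k+1}+o_{L^2}(n^{-1/2}).
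$$

Take $\int W=1$ and $w_{n,k}=W(k/n)/\sum_jW(j/n)$ for large $n$. The $\zeta_{k+1}$ are bounded, and their conditional covariance is a function of $Y_k$ with $\mu$-mean $Q$. Geometric mixing and the martingale central limit theorem give part (a) with $c'=\|W\|^2$. By (8), we can choose $c'\le c$. ∎

### D.2 The Lower Bound

Call a sequence *regular* if, for every $N$, it is a finite combination of real powers of $k$ up to $O(k^{-N})$. Products and differences of regular sequences are regular.

Suppose $y_{k+1}=(1-\nu_k)y_k+f_k$ with $\nu$ and $f$ regular, $\nu_k\sim c_1k^{-b}$, $c_1>0$, $0<b<1$, and $f_k\sim c_2k^{-\gamma}$, $c_2\ne0$. Then $y$ is regular and $y_k\sim f_k/\nu_k$. Indeed, $y-f/\nu$ satisfies the same recursion with a regular forcing of size $O(k^{-\gamma-(1-b)})$. Iterate this subtraction and apply (3).

**Step 1: Realizing every exponent.** Put $U^{(0)}=X$, $U^{(j)}=\mathsf F_\varepsilon U^{(j-1)}$, and $q^{(j)}_k=\mathbb E[X_kU_k^{(j)}]$. Then
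$$
q^{(0)}_{k+1}=(1-\eta_k)^2q_k^{(0)}+\eta_k^2,\qquad
q^{(j)}_{k+1}=(1-\eta_k)\{(1-\varepsilon_k)q_k^{(j)}+\varepsilon_kq_k^{(j-1)}\}.
$$
Thus $q^{(j)}$ is regular and $q_k^{(j)}\sim\eta_k\rho_k^j/2$. The polynomial $XU^{(j)}\prod_{q=2}^i(X^{[q]})^2$ consequently has a regular mean with leading exponent $i\alpha+j(\beta-\alpha)$.

Next, suppose $\mathbb ER_k\sim ck^{-\gamma}$ is regular, with $c\ne0$ and $\gamma>0$. The mean $y_k$ of $R-\mathsf F_\varepsilon R$ satisfies
$$
y_{k+1}=(1-\varepsilon_k)y_k+\mathbb ER_{k+1}-\mathbb ER_k .
$$
It is therefore regular, with $y_k\sim-c\gamma k^{-\gamma-(1-\beta)}$.

These constructions give, for every $\gamma\in\mathcal G$, a polynomial $R^\gamma$ with $\mathbb ER^\gamma_k\sim c_\gamma k^{-\gamma}$ and $c_\gamma\ne0$. Take one cascade containing $U^{(1)}$ and all the coordinates $\mathsf F_\eta R^\gamma$.

**Step 2: Passing to a limit.** Suppose $\mathcal R_n=O(1/n)$. By (4), $(W_n)$ is bounded in $L^2$. Choose a weakly convergent subsequence that attains $\liminf\|W_n\|$, and call its limit $W$.

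By dominated convergence, $n^\gamma\,\mathbb ER^\gamma_{\lceil nt\rceil}\to c_\gamma t^{-\gamma}$ in $L^2(0,1)$. By (4), its inner product with $W_n$ is $O(n^{\gamma-1/2})$. Hence $\int W=1$ and $\int Wt^{-\gamma}=0$ for all $\gamma\in\mathcal G$. Formula (2) now gives $\liminf\|W_n\|^2\ge\|W\|^2\ge\Pi(\alpha,\beta)$. ∎

## Appendix E. Proof of Proposition 1

**Step 1: Removing the additive noise.** Put $\xi(y)=G(y,0)$ and $G^0=G-\xi$. Write
$$
\xi(Y_j)=\sum_{l=0}^{j-2}\{P^l\xi(Y_{j-l})-P^{l+1}\xi(Y_{j-l-1})\}+P^{j-1}\xi(Y_1).
$$
Burkholder's inequality for each $l$, together with geometric mixing, gives $\|\sum_jc_j\xi(Y_j)\|_{L^p}\le C_p(\sum_jc_j^2)^{1/2}$ for deterministic $c_j$.

Let $\omega_1=0$ and $\omega_{k+1}=(1-\eta_k)\omega_k+\eta_kD_{\rho_k}\xi(Y_k)$. The preceding bound and (3) give $\|D_{\rho_k}^{-1}\omega_k\|_{L^p}=O(\sqrt{\eta_k})$. Hence $\widetilde z=z-\omega$ satisfies
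$$
\widetilde z_{k+1}=\widetilde z_k+\eta_kD_{\rho_k}\{G^0(Y_k,\widetilde z_k)+d_k\},\qquad\|d_k\|_{L^p}=O(\sqrt{\eta_k}).
$$

**Step 2: Moment inequalities.** Put $v=\widetilde\theta$ and $u=\widetilde x-\lambda(v)$, and fix an even $p\ge2$. Use the norms of the given inner products. Since $\|G^0(y,z)\|\le C\|z\|$ and $\lambda$ is Lipschitz,
$$
\begin{aligned}
\|u_{k+1}\|^p&\le\|u_k\|^p+p\eta_k\|u_k\|^{p-2}\langle u_k,H^0(Y_k,\widetilde z_k)\rangle+C\eta_kE_k,\\
\|v_{k+1}\|^p&\le\|v_k\|^p+p\varepsilon_k\|v_k\|^{p-2}\langle v_k,F^0(Y_k,\widetilde z_k)\rangle+C\varepsilon_kE_k,
\end{aligned}
$$
where $E_k=(\eta_k+\rho_k)\|\widetilde z_k\|^p+\|d_k\|\|\widetilde z_k\|^{p-1}+\|d_k\|^p$.

Let $\chi$ and $\chi'$ solve the Poisson equations for the centered parts of $p\|u\|^{p-2}\langle u,H^0\rangle$ and $p\|v\|^{p-2}\langle v,F^0\rangle$. Both are $O(\|\widetilde z\|^p)$, with Lipschitz constant $O(R^{p-1})$ on a ball of radius $R$. Define
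$$
\mathsf a_k=\mathbb E\bigl[\|u_k\|^p+\eta_k\chi(Y_k,\widetilde z_k)\bigr],\qquad
\mathsf b_k=\mathbb E\bigl[\|v_k\|^p+\varepsilon_k\chi'(Y_k,\widetilde z_k)\bigr].
$$
For large $k$, $\mathsf a_k+\mathsf b_k\asymp\mathbb E\|\widetilde z_k\|^p$. The corrections replace $H^0,F^0$ by $\bar H,\bar F$ in expectation, with further errors $O(\eta_k\mathbb EE_k)$ and $O(\varepsilon_k\mathbb EE_k)$.

The hypotheses and Young's inequality give constants $c_1,C_1>0$ such that, for every $\vartheta>0$ and all large $k$,
$$
\begin{aligned}
\mathsf a_{k+1}&\le(1-c_1\eta_k)\mathsf a_k+\eta_k\{\vartheta(\mathsf a_k+\mathsf b_k)+C_\vartheta\eta_k^{p/2}\},\\
\mathsf b_{k+1}&\le(1-c_1\varepsilon_k)\mathsf b_k+\varepsilon_k\{C_1\mathsf a_k+\vartheta(\mathsf a_k+\mathsf b_k)+C_\vartheta\eta_k^{p/2}\}.
\end{aligned}
$$
Choose $\vartheta$ small and then $R$ large. Since $\eta_{k+1}/\eta_k=1-o(\varepsilon_k)$, induction gives $\mathsf a_k\le R\eta_k^{p/2}$ and $\mathsf b_k\le(2C_1/c_1)R\eta_k^{p/2}$. Together with Step 1, this proves $\|z_k\|_{L^p}=O(\sqrt{\eta_k})$. ∎
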